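# Iterated Regret Minimization with Mixed Strategies: A Provably Intractable Solution Concept

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pass proposed iterated regret minimization as a realistic account of one-shot play. With pure strategies, it can be computed from the payoff table in polynomial time. We show that with mixed strategies, deciding whether a strategy survives is complete for alternating exponential time with polynomially many alternations. This holds even for symmetric two-player games with payoffs 0 and 1 in which exactly one strategy survives. It follows, with no complexity assumption, that approximating the surviving strategy of such an $m\times m$ game takes worst-case time $2^{m^{\Omega(1)}}$, even with randomization.

We prove two further results for games with polynomially bounded integer payoffs. For fixed $k$, deciding survival for $k$ rounds is polynomial-time Turing equivalent to level $k-1$ of the polynomial hierarchy. Predicting the outcome remains PSPACE-hard when players minimize regret only up to a suitable inverse-polynomial tolerance.

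## 1 Introduction

A solution concept meant to describe behavior should be one that players could apply. For the standard concepts, the cost of doing so is well understood. Iterated deletion of strictly dominated strategies takes polynomial time (Conitzer and Sandholm 2005). Finding a Nash equilibrium of a two-player game is PPAD-complete (Daskalakis, Goldberg, and Papadimitriou 2009; Chen, Deng, and Teng 2009). Finding the one selected by the tracing procedure is PSPACE-complete (Goldberg, Papadimitriou, and Savani 2013). These hardness results are conditional, since all the problems would be easy if P = PSPACE.

Halpern and Pass (2008) introduced a concept that looks less demanding than equilibrium. Each player keeps the strategies with the least worst-case regret. The players then recompute regret relative to what is left, and repeat.

Take the Traveler's Dilemma, with claims from 2 to 100 and a penalty of 2. Its only Nash equilibrium has both players claim 2. Among pure strategies, one round of regret minimization leaves the claims from 96 to 100. A second round leaves 97, which is close to what experimental subjects choose. With pure strategies, such calculations are always easy, since a round requires only a scan of the payoff table.

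Halpern and Pass also define the process for mixed strategies, and prove that some strategy always survives. They give no algorithm for finding one. The question matters for their proposal: they take the difficulty of computing the mixed solution of the Traveler's Dilemma as a reason to doubt that people use it. One might expect the difficulty to be mild, because the first round is a linear program and every round minimizes a convex function over a polytope.

We determine the complexity exactly. For games given by their full payoff tables, deciding whether a mixed strategy survives is complete for AEXP(poly). This is the class of problems decidable in alternating exponential time with polynomially many alternations. It contains NEXP and coNEXP, and the first-order theory of real addition is complete for it (Berman 1980). Hardness holds for symmetric two-player games with payoffs in $\{0,1\}$ and a unique surviving strategy.

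The class is large enough to yield unconditional lower bounds. For some $c>0$, no randomized algorithm running in time $2^{m^c}$ predicts the outcome of all such $m\times m$ games, and neither does any circuit of that size. We know of no published bound of this kind for a solution concept on explicitly given strategic games.

Two natural ways to weaken the concept are to allow only a few rounds and to minimize regret only approximately. We show that each additional round costs exactly one level of the polynomial hierarchy. We also show that the process remains PSPACE-hard under a suitable inverse-polynomial tolerance, even if the payoffs are slightly perturbed. The lower bounds in these two results use polynomially bounded integer payoffs.

Section 2 fixes notation. Section 3 proves the main theorem, by showing that deletion can execute programs on polytopes and that these programs can eliminate quantifiers. Sections 4 and 5 treat bounded and approximate reasoning. Section 6 covers earlier work, and Section 7 lists open questions. The longer proofs are in the appendix.

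## 2 Preliminaries

A finite strategic game is a tuple $G=([n],A,\vec u)$, given by its full table of rational payoffs. Let $\Sigma_i$ be the set of mixed strategies of player $i$, let $\Sigma=\Sigma_1\times\cdots\times\Sigma_n$, and let $U_i$ denote expected utility.

For a product $\mathcal S\subseteq\Sigma$ of nonempty closed sets and $\sigma\in\mathcal S_i$, define
$$\mathit{regret}_i^{\mathcal S}(\sigma)=\max_{\vec\tau\in\mathcal S}\ \big(U_i(\vec\tau)-U_i(\sigma,\vec\tau_{-i})\big).$$
Let $\mathit{minregret}_i^{\mathcal S}$ be the minimum of this function on $\mathcal S_i$, and let $\mathcal{RM}_i(\mathcal S)$ be its set of minimizers. Put $\mathcal{RM}(\mathcal S)=\prod_i\mathcal{RM}_i(\mathcal S)$. A strategy *survives* if it lies in $\mathcal{RM}_i^\infty(\Sigma)=\bigcap_k\mathcal{RM}_i^k(\Sigma)$. These are the definitions of Halpern and Pass. We also need an approximate version.

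**Definition 2.1.** An *$\epsilon$-run* is a sequence $\Sigma=\mathcal S^0,\mathcal S^1,\ldots$ of products of closed sets such that, for all $i$ and $t$,
$$\mathcal{RM}_i(\mathcal S^t)\subseteq\mathcal S_i^{t+1}\subseteq\{\sigma\in\mathcal S_i^t:\mathit{regret}_i^{\mathcal S^t}(\sigma)\le\mathit{minregret}_i^{\mathcal S^t}+\epsilon\}.$$

The only 0-run is $\mathcal S^t=\mathcal{RM}^t(\Sigma)$.

The problem SURVIVAL asks, given $G$, $i$, and a rational strategy $\sigma$, whether $\sigma\in\mathcal{RM}_i^\infty(\Sigma)$. The problem $\mathrm{SURVIVAL}_k$ asks whether $\sigma\in\mathcal{RM}_i^k(\Sigma)$. The levels of the polynomial hierarchy are written $\Sigma_k^p$ and $\Pi_k^p$, with $\Sigma_0^p=\Pi_0^p=\mathrm P$.

A *symmetric* two-player game is given by one square matrix $u$. A player who chooses $a$ against $a'$ gets $u(a,a')$, and we extend $u$ bilinearly to mixed strategies. The game is *win-lose* if all entries are 0 or 1.

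## 3 The Complexity of Iterated Regret Minimization in Strategic Games

We begin with the idea. Suppose that the minimum regret in some round of a symmetric game is $M$. Then $\sigma$ is kept exactly when
$$u(\sigma,\rho)\ge u(\sigma',\rho)-M\quad\text{for all remaining }\sigma'\text{ and }\rho.$$
This condition quantifies over polytopes produced in earlier rounds. If we can fix $M$ and control which inequalities matter in each round, we can program the deletion process.

The quantifier over $\rho$ lets us dualize, intersect, and project polytopes. Repeated squaring then builds polygons with doubly exponentially many vertices, each of which stands for an exponentially long string. The quantifier over $\sigma'$ lets us range over those strings.

**Theorem 3.1.** *SURVIVAL is AEXP(poly)-complete under polynomial-time many-one reductions. The upper bound holds for any number of players. The lower bound holds for symmetric two-player win-lose games, even under the promise that exactly one strategy survives and that it is one of two given strategies with disjoint supports.*

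**Corollary 3.2.** *There is $c>0$ such that the following hold for all sufficiently large $m$. The inputs are the symmetric $m\times m$ win-lose games with a unique surviving strategy.*

*(a) Every Boolean circuit that decides whether this strategy gives the first action positive probability has size greater than $2^{m^c}$.*

*(b) Every randomized algorithm that, with probability at least $2/3$, outputs a strategy at total variation distance less than $1/2$ from it has worst-case running time greater than $2^{m^c}$. Here the threshold on $m$ may depend on the algorithm.*

### 3.1 The Surviving Sets

The upper bound rests on the following facts, proved in the appendix.

**Proposition 3.3.** *In a game of length $L$, each $\mathcal{RM}_i^k(\Sigma)$ is a polytope whose vertices are rational and have $L^{O(k+1)}$ bits. No deletion occurs after round $\max_i|A_i|-1$. Consequently, SURVIVAL is in AEXP(poly).*

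Halpern and Pass conjectured such a linear bound on the number of rounds. It shows that the hardness does not come from a long deletion process.

### 3.2 Deletion as Computation

Let $\Omega_d=\{z\in\mathbb R^d:z\ge0,\ \sum_iz_i\le1\}$. Its vertices are $0$ and the unit vectors $\mathbf e_i$. A *register* of dimension $d\ge0$ has as its *content* a subset of $\Omega_d$, initially all of $\Omega_d$. We use the same letter for a register and its content.

**Definition 3.4.** A *cut* consists of three distinct registers $X,P,Q$ and two functions $f(x,q)$ and $g(p,q)$. The functions have integer coefficients and are affine in each argument. The cut replaces the content of $X$ by
$$\{x\in X:f(x,q)\ge g(p,q)\text{ for all }p\in P,\ q\in Q\}.$$
We say that it *targets* $X$, *reads* $Q$, and *consumes* $P$.

A *program* is a sequence of $T$ rounds, each a finite set of cuts. The cuts of a round are executed simultaneously, using the contents of $P$ and $Q$ at the start of the round. A consumed register may not occur in another cut of the same or a later round. One register $Y$ of dimension 1, the *output*, is never read or consumed. The program is *legal* if $0$ remains in every register.

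A register may be read or targeted many times. When we do not mention one of the registers of a cut, it is a fresh register of dimension 0. Subtracting $f(0,q)$ from both sides, we assume that $f$ is linear in $x$. In measuring the size of a program, we write dimensions and coefficients in unary.

We now turn a program into a symmetric game. Let $C\ge2$ be an integer that bounds every $|f|$ and $|g|$ on the sets $\Omega_d$. Put
$$M_t=10C(T+2-t),\qquad J=M_1+2.$$

The *base actions* are:

- two actions $\bot$ and $\mathit{no}$;
- an action $(R,i)$ for each coordinate $i$ of each register $R$, where $(Y,1)$ is also called $\mathit{yes}$;
- an action $\beta_c$ for each *test* $c$.

The tests of round $t$ are its cuts, together with $J$ new objects called *guards*. The *benchmark set* $B_c$ of a guard is $\{\beta_c\}$. That of a cut consists of $\beta_c$ and the actions $(P,i)$ of the register it consumes. The benchmark sets are disjoint. Let $B^t$ be their union over the tests of round $t$.

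The remaining actions are *probes*, each of which has a base action as its *base*.

- A cut $c$ that reads $Q$ has a probe $(c,\mathbf e_i)$ with base $(Q,i)$ for each coordinate $i$ of $Q$.
- Every test $c$ has a probe $(c,0)$ with base $\bot$.
- One further probe $*$ has base $\bot$.

A base action is its own base. For a strategy $\sigma$, let $\bar\sigma$ be the induced distribution on bases, and let $\sigma_R$ be the vector with coordinates $\bar\sigma(R,i)$.

A player's payoff depends on his own strategy $\sigma$ only through $\bar\sigma$. It is 0 against every base action. Against probes it is
$$u(\sigma,*)=2\sigma(\mathit{yes})+\sigma(\mathit{no}),\qquad u(\sigma,(c,q))=M_t\,\bar\sigma(B_c)+u^\circ(\sigma,(c,q)),$$
where $t$ is the round of $c$ and
$$u^\circ(\sigma,(c,q))=\begin{cases}f(\sigma_X,q)+\bar\sigma(\beta_c)\,g(0,q)+\sum_i\bar\sigma(P,i)\,g(\mathbf e_i,q)&\text{if $c$ is a cut,}\\-\bar\sigma(B^t\setminus B_c)&\text{if $c$ is a guard.}\end{cases}$$
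These expressions are linear in $\sigma$, so they define a payoff matrix. Its entries are integers. Their magnitude and the number of actions are polynomial in the size of the program.

The decreasing stakes $M_t$ act as a clock. In round $t$, the guards hold the minimum regret at exactly $M_t$ and eliminate $B^t$. A strategy that violates a cut of that round has regret above $M_t$. Once $B^t$ is gone, the next stakes take over.

We state the simulation so that it also covers $\epsilon$-runs. Let $\kappa=1+(M_1+C)J$. Define *inner* and *outer* contents $R_t^-$ and $R_t^+$ after $t$ rounds, both initially $\Omega_d$. A cut of round $t$ imposes
$$\begin{aligned}&\text{on }X_t^-:&&f(x,q)\ge g(p,q)&&\text{for all }p\in P_{t-1}^+,\ q\in Q_{t-1}^+;\\&\text{on }X_t^+:&&f(x,q)\ge g(p,q)-\kappa\epsilon&&\text{for all }p\in P_{t-1}^-,\ q\in Q_{t-1}^-.\end{aligned}$$
Earlier constraints remain in force. When $\epsilon=0$, both sets are the true content.

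**Lemma 3.5.** *Suppose that $0\le\epsilon\le1/(JM_1)$ and that all inner contents contain $0$. In every $\epsilon$-run, for $t\le T$ and each player $i$:*

*(a) if $\sigma_R\in R_t^-$ for all $R$ and $\bar\sigma(B^{t'})=0$ for all $t'\le t$, then $\sigma\in\mathcal S_i^t$;*

*(b) if $\sigma\in\mathcal S_i^t$, then $\sigma_R\in R_t^+$ for all $R$ and $\bar\sigma(B^{t'})\le J\epsilon$ for all $t'\le t$.*

The proof is in the appendix. For a legal program and $\epsilon=0$, the lemma describes $\mathcal{RM}^t(\Sigma)$ exactly.

Call a program *closed* if it consumes every register of positive dimension other than $Y$, and every cut targeting $Y$ has $f(1,0)\ge0$. The first condition can always be met by adding a round of cuts with $f=g=0$.

**Lemma 3.6.** *If a legal closed program ends with $Y=[0,\theta]$, then $\theta\,\mathit{yes}+(1-\theta)\,\mathit{no}$ is the only strategy that survives in its game.*

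*Proof:* By Lemma 3.5, the strategies left after $T$ rounds are those with $\bar\sigma$ supported on $\{\bot,\mathit{yes},\mathit{no}\}$ and $\sigma(\mathit{yes})\le\theta$. They use only these three actions, the probe $*$, and the probes $(c,0)$.

Against each of these actions other than $*$, the payoff of a remaining $\sigma$ is a fixed nonnegative multiple of $\sigma(\mathit{yes})$. Against $*$ it is $2\sigma(\mathit{yes})+\sigma(\mathit{no})$. The stated strategy maximizes all these payoffs, and is the only maximizer of the last. So it alone has regret 0. ∎

Small integer payoffs can be replaced by 0 and 1 at the cost of one round.

**Lemma 3.7.** *Let $G$ be a symmetric two-player game with action set $A_1$ and payoffs in $\{1,\ldots,\Lambda\}$. In time polynomial in $|A_1|$ and $\Lambda$, one can construct a symmetric win-lose game whose actions include $A_1\times\mathbb Z_\Lambda$, with the following property. The strategies left after $t+1$ rounds are exactly the products of a strategy left after $t$ rounds in $G$ with the uniform distribution on $\mathbb Z_\Lambda$.*

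*Proof:* Add a *check* $[a',l,l']$ for each $a'\in A_1$ and $l,l'\in\mathbb Z_\Lambda$. A player who chooses a check gets 0. The action $(a,k)$ gets 1 in the following cases, and 0 otherwise:

- against $(a',l)$, if $(k+l)\bmod\Lambda<u(a,a')$;
- against $[a',l,l']$, if $a=a'$ and $k=l$, or if $a\ne a'$ and $k=l'$.

Every column contains a 1, so the first-round regret of $\sigma$ is 1 minus its least payoff against an action. For fixed $a'$, its average payoff against the checks $[a',l,l']$ is $\sigma(A_1\times\mathbb Z_\Lambda)/\Lambda$. Its least payoff is therefore at most $1/\Lambda$.

Equality requires that $\sigma$ use no checks and earn exactly $1/\Lambda$ against every check. Varying $l$ then shows that $\sigma(a',l)$ does not depend on $l$. So $\sigma$ is a product with the uniform distribution.

Conversely, the product of $\sigma_0$ with the uniform distribution earns $1/\Lambda$ against each check, and $u(\sigma_0,a')/\Lambda\ge1/\Lambda$ against $(a',l)$. Thus the first round leaves exactly the products. On them the game is $G$ with payoffs divided by $\Lambda$. ∎

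Adding a constant to all payoffs does not change regret, so the lemma applies to the game of any program.

### 3.3 Large Polytopes from Small Programs

A *description* is a list of polytopes $Z_1,Z_2,\ldots$. Each $Z_j$ is given as the projection of a set defined by two kinds of conditions:

- linear inequalities with integer coefficients, including upper and lower bounds on every variable;
- conditions $v\in Z_l$, where $l<j$ and $v$ is a tuple of variables.

Coefficients are again written in unary. An earlier polytope may be used many times.

**Lemma 3.8.** *Suppose that we are given a description of $Z$ and an affine map $\iota$ on $\mathbb R^d$ with unary integer coefficients and $\iota(0)\in Z$. In polynomial time, one can construct a legal program that leaves $\{z\in\Omega_d:\iota(z)\in Z\}$ in a chosen register. That register occurs only as the target of one cut, which has $f(\cdot,0)=0$.*

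The proof, by duality of cones, is in the appendix. We need two descriptions. Write $N_j=2^{2^j}$, so that $N_{j+1}=N_j^2$.

**Example 3.9.** *Division:* Let $D_0=\{(t,t')\in[0,1]^2:t=2t'\}$, and let $D_{j+1}$ be the composition of the relation $D_j$ with itself. Then $D_j=\{(t,t/N_j):0\le t\le1\}$.

In particular, $[0,1/N_h]$ has a description of size polynomial in $h$. By Lemmas 3.6–3.8, there is a symmetric win-lose game of size polynomial in $h$ whose unique surviving strategy gives some set of actions probability exactly $2^{-2^h}$. ∎

**Example 3.10.** *The parabola:* Let $\phi_l$ be the piecewise linear function on $[0,1]$ that interpolates $t(1-t)$ at the multiples of $2^{-l}$. Then $\phi_0=0$ and
$$\phi_{l+1}(t)=\tfrac14\big(t'+\phi_l(t')\big),\qquad t'=2\min(t,1-t).$$
Indeed, the two sides agree at the multiples of $2^{-l-1}$ and are affine between them.

Let $\Phi_l=\{(t,s)\in[0,1]^2:s\le\phi_l(t)\}$. The function $t+\phi_l(t)$ interpolates $2t-t^2$, so it is nondecreasing. Hence a point $(t,s)\in[0,1]^2$ lies in $\Phi_{l+1}$ exactly when some $(t',s')\in\Phi_l$ satisfies
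$$t'\le2t,\qquad t'\le2-2t,\qquad4s\le t'+s'.$$
This relation on $[0,1]^2$ does not depend on $l$. Squaring it $h$ times and applying the result to $\Phi_0$ gives a description of $\Phi_{2^h}$ of size polynomial in $h$.

Put $\pi(t)=t-\phi_{2^h}(t)$. This function interpolates $t^2$ at the multiples of $1/N_h$, and $\pi(t)\ge t^2$. We can use the condition $\sum_i\pi(x_i)\le s$ in descriptions: it says that there are $s_i$ with $(x_i,s_i)\in\Phi_{2^h}$ and $\sum_i(x_i-s_i)\le s$. ∎

### 3.4 Eliminating Quantifiers

An *arithmetic sentence of level $h$* has the form
$$\neg\exists v_1\,\neg\exists v_2\cdots\neg\exists v_r\ \psi(v_1,\ldots,v_r).$$
Each $v_j$ is a possibly empty block of variables ranging over $\{0,\ldots,N-1\}$, where $N=N_h$. The formula $\psi$ is a conjunction of inequalities $\ell(v)+N_l\,\ell'(v)\ge0$, where $l\le h$ and $\ell,\ell'$ are affine with integer coefficients. The level and these coefficients are written in unary.

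**Lemma 3.11.** *Deciding the truth of arithmetic sentences is AEXP(poly)-hard. At level 0 it is PSPACE-hard, and at level 0 with $r\ge1$ blocks it is $\Pi_r^p$-hard.*

This is a translation of known hard problems, given in the appendix.

Fix a sentence. Let $d_j$ be the number of variables in its first $j$ blocks, and put $D=d_r$ and $H=2D+2$. Divide all variables by $N$, so that they range over the grid $\Gamma=\{0,1/N,\ldots,1-1/N\}$. Define
$$E_r=\{x\in\Gamma^D:\psi(Nx)\},\qquad E_{j-1}=\{x\in\Gamma^{d_{j-1}}:\text{there is no }w\text{ with }(x,w)\in E_j\}.$$
The sentence is true exactly when $E_0$ contains the empty tuple.

To represent these sets by convex sets, we lift them to a paraboloid. Write $\hat x=(x,|x|^2)$, and call the last coordinate the *height*. Define
$$\delta\big((x,s),(y,s')\big)=s+s'-2\,x\cdot y.$$
This function is symmetric and affine in each argument, and $\delta(\hat x,\hat y)=|x-y|^2$.

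Let $b\ge1$ be an integer that bounds, for each inequality of $\psi$, the sum of the absolute values of the coefficients of $\ell$ and $\ell'$, constants included. Put $\eta=1/(4b^2N^4)$. We say that $K\subseteq[0,1]^d\times[0,H]$ *encodes* $E\subseteq\Gamma^d$ if:

- (i) $\hat x\in K$ for all $x\in E$;
- (ii) $\delta(\hat x,q)\ge\eta$ for all $x\in\Gamma^d\setminus E$ and $q\in K$.

With each inequality of $\psi$ associate its *violation*
$$V(x)=-\frac{\ell(Nx)+N_l\,\ell'(Nx)}{b\,N_l\,N}.$$
This function is 1-Lipschitz, and $V(0)\le1$. At a grid point, it is at most 0 if the inequality holds, and at least $1/(bN^2)=2\sqrt\eta$ otherwise. Define
$$K_r=\Big\{(x,s):x\in[0,1-\tfrac1N]^D,\ \ \sum_i\pi(x_i)+\max\big(0,\max_VV(x)\big)\le s\le H\Big\},$$
$$P_j=\Big\{(w,\zeta,s'):w\in[0,1-\tfrac1N]^{d_j-d_{j-1}},\ \ 0\le\zeta\le\eta,\ \ \sum_i\pi(w_i)\le s'\le H\Big\}.$$
Finally, let $K_{j-1}$ consist of the points $(x,s)\in[0,1]^{d_{j-1}}\times[0,H]$ such that
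$$\delta\big(((x,w),\,s+s'),\ q\big)\ge\zeta\quad\text{for all }(w,\zeta,s')\in P_j\text{ and }q\in K_j.\tag{1}$$

**Lemma 3.12.** *$K_j$ encodes $E_j$ for every $j$.*

*Proof:* For $K_r$, condition (i) holds because $\pi(t)=t^2$ on the grid. For (ii), let $x\in\Gamma^D\setminus E_r$ and $(y,s)\in K_r$. Some violation has $V(y)\ge2\sqrt\eta-|x-y|$. Since $\pi(t)\ge t^2$,
$$\delta(\hat x,(y,s))\ge|x-y|^2+\max\big(0,\ 2\sqrt\eta-|x-y|\big)\ge\eta.$$

Now suppose that $K_j$ encodes $E_j$.

Let $x\in E_{j-1}$ and $q\in K_j$. For every grid point $w$ we have $(x,w)\notin E_j$, so $\delta(\widehat{(x,w)},q)\ge\eta$. For an arbitrary $(w,\zeta,s')\in P_j$, the point $(w,\sum_i\pi(w_i))$ is a convex combination of lifted grid points. To see this, round each coordinate independently to a neighboring grid value, preserving its mean. Since $\delta$ is affine in its first argument and increasing in the height, (1) holds with $s=|x|^2$. This proves (i).

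Let $x$ be a grid point outside $E_{j-1}$, and choose $w$ with $(x,w)\in E_j$. Apply (1) to any $(y,s)\in K_{j-1}$, using $(w,\eta,|w|^2)\in P_j$ and $q=\widehat{(x,w)}\in K_j$. The terms in $w$ cancel, leaving $\delta((y,s),\hat x)\ge\eta$. This proves (ii). ∎

We next compute these sets by a program. The map
$$\iota_d(z)=\big((d+1)z_1,\ldots,(d+1)z_d,\ H(1-(d+1)z_{d+1})\big)$$
is a bijection from $[0,\frac1{d+1}]^{d+1}\subseteq\Omega_{d+1}$ to the box $[0,1]^d\times[0,H]$. It sends $0$ to the *top point* $(0,H)$. We store a subset of the box as its preimage under $\iota_d$, treating $\zeta$ as one of the first $d$ coordinates in the case of $P_j$.

The sets $K_r$ and $P_j$ contain their top points. They have descriptions of polynomial size by Examples 3.9 and 3.10. Here we use that $4b^2\eta=1/N_{h+2}$, and that $bV(x)$ is a combination of $x_i$, $x_i/N_l$, $1/N$, and $1/(N_lN)$ with small integer coefficients. Lemma 3.8 puts these sets in registers.

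Writing $q=((y,y'),s'')$, the inequality in (1) becomes
$$s+s''-2\,x\cdot y\ \ge\ \zeta-s'+2\,w\cdot y'.\tag{2}$$
In register coordinates, this is a cut that targets $K_{j-1}$, reads $K_j$, and consumes $P_j$. At the top point, for any point of $P_j$ and any $q$ in the box, its left side exceeds its right side by at least $H-2D-\eta\ge1$. So the cut is legal. Together with the cuts $(d_{j-1}+1)z_i\le1$, it produces $K_{j-1}$ in one round.

### 3.5 Completing the Proofs

*Proof of Theorem 3.1:* The upper bound is Proposition 3.3. For the lower bound, take an arithmetic sentence and compute $K_0\subseteq[0,H]$ as above. Its register has the single coordinate $z=1-s/H$. By Lemma 3.12, the register contains $z=1$ if the sentence is true. Otherwise it lies in $[0,\theta]$, where $\theta=1-\eta/H<1$.

Add a register $W$ of dimension 2 and two further rounds. The first cuts $W$ by
$$w_1-w_2z\ge0\quad\text{for all $z$ in the register of }K_0.$$
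The second cuts $Y$ by
$$y(w_1-w_2)\ge0\quad\text{for all }w\in W.$$
Both cuts are legal, and the second has $f(1,0)=0$.

If the sentence is true, then $w_1\ge w_2$ throughout $W$, so $Y=[0,1]$. If it is false, then $(\theta/2,1/2)\in W$, so $Y=\{0\}$. Close the program. By Lemma 3.6, the unique surviving strategy is $\mathit{yes}$ in the first case and $\mathit{no}$ in the second.

Lemma 3.7 now gives a symmetric win-lose game whose unique surviving strategy is uniform on $\{\mathit{yes}\}\times\mathbb Z_\Lambda$ or on $\{\mathit{no}\}\times\mathbb Z_\Lambda$, respectively. Every step takes polynomial time, so Lemma 3.11 completes the proof. ∎

*Proof of Corollary 3.2:* We use a standard diagonalization (Kannan 1982). For large $\nu$, counting shows that some Boolean function of $\nu$ bits has no circuit of size at most $2^{\nu/2}$. Let $F_\nu$ be the one with the lexicographically first truth table.

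This family can be evaluated in exponential time with a constant number of alternations. We guess the table, verify that every small circuit differs from it, and verify that every earlier table has a small circuit. So Theorem 3.1 reduces the evaluation of $F_\nu$ to games with at most $\nu^a$ actions, for some constant $a$.

Given $m$, take $\nu=\lfloor m^{1/a}\rfloor$. Pad the games to exactly $m$ actions by duplicating a check, which does not affect Lemma 3.7, and list $(\mathit{yes},0)$ first. A circuit of size $s$ as in (a) then gives a circuit of size $s+m^{O(1)}$ for $F_\nu$.

An algorithm as in (b) determines $F_\nu$ by whether its output gives $\{\mathit{yes}\}\times\mathbb Z_\Lambda$ probability above $1/2$. If it runs in time $s$, then amplifying it and fixing its random bits (Adleman 1978) gives a circuit of size $(s+m)^{O(1)}$. Any $c<1/a$ therefore works. ∎

## 4 Iterated Regret Minimization with Boundedly Many Rounds

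Halpern and Pass interpret successive rounds as successively higher orders of belief in rationality. The same construction gives the cost of each order.

**Theorem 4.1.** *For each fixed $k\ge1$, $\mathrm{SURVIVAL}_k$ is decidable in polynomial time with a $\Sigma_{k-1}^p$ oracle. For $k\ge2$ it is $\Pi_{k-1}^p$-hard, even for symmetric two-player games with polynomially bounded integer payoffs.*

*Proof:* The upper bound is proved in the appendix. For the lower bound, take a sentence of level 0 with $r=k-1$ blocks. Then $N=2$, $\eta=1/(64b^2)$, and $\pi(t)=t/2$ on $[0,1/2]$.

After clearing denominators, $K_r$ and the $P_j$ are defined by polynomially many linear inequalities with polynomially bounded integer coefficients. Impose them all as cuts in round 1. The next $r$ rounds produce $K_{r-1},\ldots,K_0$. By Lemmas 3.5 and 3.12, the action $(K_0,1)$ is left after $k$ rounds exactly when the sentence is true. ∎

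Thus one round is easy, while two rounds are already coNP-hard.

## 5 Approximate Regret Minimization

Theorem 3.1 uses players who distinguish doubly exponentially small differences in regret. Much of the difficulty remains for players who are far less exacting.

**Theorem 5.1.** *Given a quantified Boolean formula $\varphi$, one can compute in polynomial time a symmetric two-player game with polynomially bounded integer payoffs, an action $\mathit{yes}$, a polynomially bounded $T$, and $\epsilon\ge|\varphi|^{-O(1)}$, with the following property. In every $\epsilon$-run, every strategy left after $T+1$ rounds gives $\mathit{yes}$ probability at least $2/3$ if $\varphi$ is true, and at most $1/3$ if $\varphi$ is false.*

The proof, in the appendix, shows that errors only add up from one quantifier to the next. Since the theorem covers every $\epsilon$-run, it does not matter which nearly optimal strategies the players keep in addition to the optimal ones.

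The theorem also covers perturbed games. Changing each payoff by at most $\epsilon/8$ changes each regret by at most $\epsilon/4$. Suppose that the players of the perturbed game keep exactly the strategies whose regret is within $\epsilon/2$ of the minimum. They then keep every minimizer for the original payoffs, and only strategies within $\epsilon$ of the original minimum. So they follow an $\epsilon$-run of the original game. For this tolerant process, PSPACE-hardness therefore does not depend on exact ties among payoffs.

## 6 Related Work

Halpern and Pass (2008) introduced iterated regret minimization, proved that its outcome is nonempty, and characterized it epistemically. Hyafil and Boutilier (2004) and Renou and Schlag (2010) study equilibrium notions based on minimax regret, without iterated deletion.

The closest algorithmic work is that of Filiot, Le Gall, and Raskin (2010). They compute iterated regret for pure strategies in game trees and in game graphs with strictly positive weights. They regard explicit matrix games as the easy case, as indeed they are for pure strategies. We know of no earlier published complexity result for the iterated process with mixed strategies. For dominance, Echenique and Friedenberg (2026) show that in compact continuous games, when deletion of pure strategies terminates, deletion of mixed strategies terminates at most one round later.

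Beyond the results cited in the introduction, Conitzer (2019) shows that the existence of an evolutionarily stable strategy is $\Sigma_2^p$-complete. Exponential-time hardness is known for succinctly represented games, such as Boolean games (Ianovski and Ong 2014), whose payoff tables are exponentially larger than the input. Abbott, Kane, and Valiant (2005) reduce the computation of Nash equilibria to win-lose games, and Lemma 3.7 is an analogue for regret. Theorem 4.1 is in the spirit of Jeroslow's (1985) result that multilevel linear programs are hard for the levels of the polynomial hierarchy.

Several of our tools are borrowed.

- Using graded payoffs to make deletions occur in a fixed order comes from the multi-round examples of Halpern and Pass.
- Defining doubly exponential numbers by reusing short definitions goes back to Fischer and Rabin (1974).
- The recursion in Example 3.10 is the sawtooth approximation of the square used by Yarotsky (2017). Describing polygons by linear folding constraints is due to Ben-Tal and Nemirovski (2001).
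- Lifting to a paraboloid is standard in computational geometry (Edelsbrunner and Seidel 1986).
- Deriving circuit lower bounds from hardness for a large class follows Stockmeyer and Meyer (2002).

Our contribution is the simulation of cuts by regret minimization in a fixed game, and the use of cuts to eliminate quantifiers.

## 7 Discussion

Iterated regret minimization asks players to know very little about one another, and this is much of its appeal. Our results show that, with mixed strategies, it can ask them to compute more than any efficient procedure can. The mixed version therefore cannot describe computationally bounded players in all games.

These are worst-case results. They leave intact the pure version and its success on the Traveler's Dilemma, as well as the use of a single round with mixed strategies. Several questions remain.

- Our games are not zero-sum. A probe affects the opponent's payoff but is equivalent to its base for its owner, which a zero-sum game does not allow. Is the zero-sum case equally hard?
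- Theorem 5.1 uses a tolerance that shrinks with the size of the game. What happens when the tolerance is a constant fraction of the payoff range?
- Theorem 5.1 gives only a lower bound, and the bound on rounds in Proposition 3.3 is proved only for exact minimization. What is the complexity of the limit of the tolerant process?

## A Proofs

This appendix contains the remaining proofs, each preceded by a short restatement.

**Proposition 3.3.** *The sets $\mathcal{RM}_i^k(\Sigma)$ are polytopes with vertices of $L^{O(k+1)}$ bits, deletion ends by round $\max_i|A_i|-1$, and SURVIVAL is in AEXP(poly).*

*Proof:* For a rational polyhedron in $\mathbb R^d$, the number of bits needed per inequality and the number needed per generating point or ray differ by a factor of at most $4d^2$ (Schrijver 1986, Theorem 10.2).

Suppose that the $\mathcal S_j$ are polytopes with vertices of at most $s$ bits. Put $F_{\vec\tau}(\sigma)=U_i(\vec\tau)-U_i(\sigma,\vec\tau_{-i})$. This is affine in each $\tau_j$, so regret is the maximum of the affine functions $F_{\vec\tau}$ over profiles $\vec\tau$ of vertices. The pointed polyhedron
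$$\mathcal E_i=\{(\sigma,\mu):\sigma\in\mathcal S_i,\ F_{\vec\tau}(\sigma)\le\mu\text{ for all vertex profiles }\vec\tau\}$$
is thus defined by inequalities of $L^{O(1)}s$ bits each. The set $\mathcal{RM}_i(\mathcal S)\times\{\mathit{minregret}_i^{\mathcal S}\}$ is a bounded face of $\mathcal E_i$, so its vertices have $L^{O(1)}s$ bits. The first claim follows by induction.

Next suppose that $\mathcal{RM}_i(\mathcal S)$ has the same dimension as $\mathcal S_i$, and let $\mu$ be the minimum regret. The finitely many sets $\{F_{\vec\tau}=\mu\}$ cover $\mathcal{RM}_i(\mathcal S)$. Hence some $F_{\vec\tau}$ equals $\mu$ on all of $\mathcal S_i$. Since $F_{\vec\tau}(\tau_i)=0$, we get $\mu=0$.

For every $\vec\tau_{-i}\in\mathcal S_{-i}$, the affine function $U_i(\cdot,\vec\tau_{-i})$ is then maximized on a full-dimensional subset of $\mathcal S_i$, so it is constant on $\mathcal S_i$. Player $i$ therefore deletes nothing in this or any later round. In every other case his dimension drops, which can happen at most $|A_i|-1$ times. This proves the second claim.

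All vertices in all rounds consequently have at most $2^{p(L)}$ bits, for some polynomial $p$. Call a strategy of at most that length *short*. The minimum regret is attained at a vertex of the next round's set. Therefore $\sigma\in\mathcal{RM}_i^{k+1}(\Sigma)$ if and only if $\sigma\in\mathcal{RM}_i^k(\Sigma)$ and
$$\forall\sigma'\in\mathcal{RM}_i^k(\Sigma)\ \ \forall\vec\tau\in\mathcal{RM}^k(\Sigma)\ \ \exists\vec\tau\,'\in\mathcal{RM}^k(\Sigma):\quad F_{\vec\tau}(\sigma)\le F_{\vec\tau\,'}(\sigma'),$$
where all quantifiers range over short strategies.

An alternating machine evaluates this recursively, exchanging its existential and universal modes at negated membership tests. Each level takes exponential time and a constant number of alternations. Each branch makes at most one recursive call per level, and there are at most $L$ levels. ∎

**Lemma 3.5.** *If $0\le\epsilon\le1/(JM_1)$ and all inner contents contain $0$, then after $t\le T$ rounds of an $\epsilon$-run, (a) every strategy that respects the inner contents and avoids $B^1,\ldots,B^t$ remains, and (b) every remaining strategy respects the outer contents and gives each of $B^1,\ldots,B^t$ base probability at most $J\epsilon$.*

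*Proof:* We use induction on $t$, the case $t=0$ being trivial. Write $M=M_t$, and take all regrets relative to $\mathcal S^{t-1}$. Set $u^\circ=u$ against $*$ and against base actions. Then $|u^\circ|\le C$ on all pairs of actions.

*Step 1: Every $\sigma\in\mathcal S_i^{t-1}$ has regret at least $M+\bar\sigma(B^t)/J$.*

Let $c$ be a guard of round $t$. By (a) for $t-1$, both $\beta_c$ and $(c,0)$ are still available to each player. So the regret of $\sigma$ is at least $M-u(\sigma,(c,0))$.

Now average over the $J$ guards of the round. The action $\beta_c$ of one of these guards has average payoff $(M-(J-1))/J\le-1/J$. Any other base action in $B^t$ has average payoff $-1$, and all the rest have payoff 0. The claim follows.

*Step 2: If $\sigma$ satisfies the hypothesis of (a) for $t$, then it has regret at most $M$.*

Such a $\sigma$ lies in $\mathcal S_i^{t-1}$, because inner contents only shrink. Fix $\sigma'\in\mathcal S_i^{t-1}$ and $\rho\in\mathcal S_{-i}^{t-1}$. For each test $c$, let $\alpha_c=\bar\sigma'(B_c)$, and let $\omega_c$ be the probability that $\rho$ gives to the probes of $c$. Both families sum to at most 1. Put
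$$e=1-\sum_{c\text{ in round }t}\alpha_c\omega_c.$$

The tests of other rounds have total $\omega$-weight at most $e$. Each such test $c$, say of round $t'$, satisfies $M_{t'}\alpha_c\le M-10C$. For $t'>t$ this follows from the choice of stakes. For $t'<t$, part (b) gives $M_{t'}\alpha_c\le M_1J\epsilon\le1\le M-10C$.

The stakes therefore contribute at most $M(1-e)+(M-10C)e$ to $u(\sigma',\rho)$. They contribute a nonnegative amount to $u(\sigma,\rho)$. Thus
$$u(\sigma',\rho)-u(\sigma,\rho)\le M-10Ce+u^\circ(\sigma',\rho)-u^\circ(\sigma,\rho).\tag{3}$$

Let $c$ be a test of round $t$ with $\alpha_c$ largest. Then $\alpha_c\ge1-e$, so the other $\alpha$'s sum to at most $e$. It follows that $1-e\le\omega_c+e$, that is, $\omega_c\ge1-2e$.

Obtain $\sigma''$ from $\bar\sigma'$ by moving all probability outside $B_c$ to $\beta_c$. This moves mass at most $e$. Let $\rho'$ be the distribution on the probes of $c$ with $\rho'_Q=\rho_Q$; for a guard, let $\rho'=(c,0)$. On each probe of $c$ we have $\rho'\ge\rho$. So $\rho'$ is obtained from $\rho$ by moving mass $1-\omega_c\le2e$.

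Moving mass $\lambda$ in one argument changes $u^\circ$ by at most $2C\lambda$. Hence
$$u^\circ(\sigma',\rho)-u^\circ(\sigma,\rho)\le u^\circ(\sigma'',\rho')-u^\circ(\sigma,\rho')+2C(e+2e+2e).\tag{4}$$

Recall that $\bar\sigma(B^t)=0$. If $c$ is a guard, then $u^\circ(\sigma'',\rho')=u^\circ(\sigma,\rho')=0$. If $c$ is a cut, then
$$u^\circ(\sigma'',\rho')-u^\circ(\sigma,\rho')=g(\sigma'_P,\rho_Q)-f(\sigma_X,\rho_Q)\le0,$$
because $\sigma'_P\in P_{t-1}^+$, $\rho_Q\in Q_{t-1}^+$, and $\sigma_X\in X_t^-$. In both cases, (3) and (4) give the claim.

Step 2 applies to $\bot$. By Step 1, the minimum regret is therefore exactly $M$, and (a) follows.

*Step 3: Proof of (b).*

Let $\sigma\in\mathcal S_i^t$. It inherits the constraints of earlier rounds. Its regret is at most $M+\epsilon$, so Step 1 gives $\bar\sigma(B^t)\le J\epsilon$.

Consider a cut $c$ of round $t$, and let $p\in P_{t-1}^-$ and $q\in Q_{t-1}^-$. Let $\sigma'$ be the distribution on $B_c$ with $\sigma'_P=p$. Let $\rho$ be the distribution on the probes of $c$ with $\rho_Q=q$. Neither $P$ nor $Q$ was consumed earlier, and all inner contents contain 0. So both strategies are available, by (a) for $t-1$. Finally,
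$$u(\sigma',\rho)=M+g(p,q),\qquad u(\sigma,\rho)\le f(\sigma_X,q)+(M+C)J\epsilon.$$
The difference of these payoffs is at most $M+\epsilon$, so $f(\sigma_X,q)\ge g(p,q)-\kappa\epsilon$. ∎

**Lemma 3.8.** *If $Z$ is given by a description and $\iota(0)\in Z$, then a legal program constructible in polynomial time computes $\{z\in\Omega_d:\iota(z)\in Z\}$, using a final cut with $f(\cdot,0)=0$.*

*Proof:* For a polyhedral cone $K\subseteq\mathbb R^k$, let $K^*=\{x:x\cdot q\ge0\text{ for all }q\in K\}$. Then $K^*$ is polyhedral and $K^{**}=K$. Say that a register of dimension $2k$ *holds* $K$ if its content is
$$\{(x^+,x^-)\in\Omega_{2k}:x^+-x^-\in K\}.$$
The differences $x^+-x^-$ then fill the intersection of $K$ with the unit $\ell_1$-ball, so they generate $K$.

Suppose that registers hold cones $K^{(1)},\ldots,K^{(l)}$, and let $A_0,\ldots,A_l$ be integer matrices. Take a fresh register and write $x=x^+-x^-$. Cut it by the rows of $A_0x\ge0$. For each $j$, also cut it by $(A_jx)\cdot(q^+-q^-)\ge0$, reading the register of $K^{(j)}$. These cuts are legal, and after one round the register holds
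$$\{x:A_0x\ge0,\ A_jx\in(K^{(j)})^*\text{ for all }j\}.$$

In particular, we can dualize a cone in one round. By dualizing first, we can impose conditions $A_jx\in K^{(j)}$ in two rounds. We can also project in two rounds, since the dual of $\{x:\exists y\ (x,y)\in K\}$ is $\{x:(x,0)\in K^*\}$.

For a polytope $Z$, let $\mathrm{cone}(Z)=\{\lambda(1,z):\lambda\ge0,\ z\in Z\}\cup\{0\}$. Homogenize the definition of $Z_j$ as follows. Require $\lambda\ge0$, multiply every constant term by $\lambda$, and replace each condition $v\in Z_l$ by $(\lambda,v)\in\mathrm{cone}(Z_l)$.

The projection of the resulting cone is $\mathrm{cone}(Z_j)$. For $\lambda>0$ this follows on dividing by $\lambda$. For $\lambda=0$, the explicit bounds force every variable to be 0. So we can compute the cones of $Z_1,Z_2,\ldots$ in turn, using a constant number of rounds for each.

Finally, compute $\mathrm{cone}(Z)^*$. Reading its register, cut the chosen register by $(1,\iota(z))\cdot(q^+-q^-)\ge0$. This keeps exactly the $z$ with $\iota(z)\in Z$. The cut is legal because $\iota(0)\in Z$, and it vanishes at $q=0$. ∎

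**Lemma 3.11.** *Truth of arithmetic sentences is AEXP(poly)-hard. At level 0 it is PSPACE-hard, and with $r$ blocks it is $\Pi_r^p$-hard.*

*Proof:* At level 0 the variables are Boolean, and every clause is a linear inequality. So we obtain all formulas $\forall v_1\exists v_2\cdots$ with $r$ blocks whose matrix is in conjunctive normal form for even $r$, and in disjunctive normal form for odd $r$. Their truth is $\Pi_r^p$-hard for fixed $r$, and PSPACE-hard for unbounded $r$ (Stockmeyer 1976; Wrathall 1976).

For the first claim we use Theorem 18 of Lück (2016). It states that truth is AEXP(poly)-hard for prenex sentences of the following kind. The quantifiers range over Boolean functions, with propositions as functions of arity 0. The matrix is in conjunctive normal form, and each atom is a function applied to propositions.

Let $h$ be the largest arity in such a sentence. Replace each function variable $F$ by an integer variable $v_F<N_h$. Interpret $F(z_1,\ldots,z_k)$ as the binary digit of $v_F$ in position $\sum_jz_j2^{j-1}$. Every function of arity $k$ arises in this way.

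For each proposition and each atom, with function symbol $F$, introduce variables $y_0,\ldots,y_h$ and $a_j,a'_j$. Require $y_h=v_F$ and, for $1\le j\le h$,
$$y_j=a_j+N_{j-1}a'_j,\qquad a_j,a'_j\le N_{j-1}-1,$$
$$|y_{j-1}-a_j|\le Nz_j,\qquad|y_{j-1}-a'_j|\le N(1-z_j).$$
Here $z_j$ is the variable $y_0$ belonging to the $j$th argument, or 0 if $j$ exceeds the arity.

These conditions split a table of $2^j$ bits into halves and select one according to $z_j$. They have a unique solution, in which $y_0$ is the value of the atom. This holds first for propositions, and hence for all atoms. Each clause becomes a linear inequality in the variables $y_0$.

Quantify the new variables existentially, innermost. Using empty blocks, rewrite each $\exists v$ as $\neg\exists()\,\neg\exists v$ and each $\forall v$ as $\neg\exists v\,\neg\exists()$. The result is an equivalent arithmetic sentence of polynomial size. ∎

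**Theorem 4.1 (upper bound).** *For fixed $k$, $\mathrm{SURVIVAL}_k$ is decidable in polynomial time with a $\Sigma_{k-1}^p$ oracle.*

*Proof:* We use the notation of the proof of Proposition 3.3. In the first $k$ rounds, all vertices and all minimum regrets have polynomial length. Let $\mu_{i,l}$ be the minimum regret of player $i$ in round $l$.

Given the minimum regrets up to round $l$ as additional input, membership in $\mathcal{RM}_i^l(\Sigma)$ is expressed by a $\Pi_{l-1}^p$ predicate. For $l=1$, it is an explicit list of inequalities. For $l>1$, we require that $\sigma\in\mathcal{RM}_i^{l-1}(\Sigma)$, and that every profile $\vec\tau$ within the length bound either lie outside $\mathcal{RM}^{l-1}(\Sigma)$ or satisfy $F_{\vec\tau}(\sigma)\le\mu_{i,l}$.

It remains to compute the $\mu_{i,l}$ in order. For $l=1$ this is linear programming. For $l>1$, we minimize $\mu$ over the polyhedron $\mathcal E_i$ for $\mathcal S=\mathcal{RM}^{l-1}(\Sigma)$. This polyhedron is defined by the simplex constraints, the inequalities of the earlier rounds, and $F_{\vec\tau}(\sigma)\le\mu$ for profiles $\vec\tau\in\mathcal{RM}^{l-1}(\Sigma)$ within the length bound.

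Whether a given point violates an inequality whose profile has a given prefix is a $\Sigma_{l-1}^p$ question. Prefix search with the oracle therefore solves the separation problem. Linear optimization over a rational polyhedron whose inequalities have polynomial length reduces in polynomial time to separation (Grötschel, Lovász, and Schrijver 1988, Theorem 6.4.9). This gives $\mu_{i,l}$. One last oracle query decides membership. ∎

**Theorem 5.1.** *A quantified Boolean formula $\varphi$ can be turned in polynomial time into a symmetric game and an inverse-polynomial $\epsilon$ such that, after $T+1$ rounds of any $\epsilon$-run, $\mathit{yes}$ has probability at least $2/3$ if $\varphi$ is true, and at most $1/3$ otherwise.*

*Proof:* Take a sentence of level 0 equivalent to $\neg\varphi$, and use the program from the proof of Theorem 4.1. Among the inequalities defining $K_r$ and the $P_j$, omit $x,w,\zeta\ge0$ and the upper bound on the height, since these hold throughout the registers. All the others are strict at the top point. Add a round that cuts $Y$ by
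$$y\,(2s/\eta-1)\ge0\quad\text{for all }s\in K_0,\tag{5}$$
and close the program. The cut (5) has polynomially bounded integer coefficients, and $f(1,0)=2H/\eta-1>0$. Let $T$ be the number of rounds. We write $K_j^\pm$, $P_j^\pm$, and $Y^\pm$ for the final inner and outer contents, using box coordinates for the first two.

*The size of the errors.* Consider a cut from round 1 or a box cut. In register coordinates it has the form $a\cdot z\le a_0$, where $a_0$ is a positive integer. If $z\in\Omega_d$ violates such cuts by at most $\kappa\epsilon$, then $z/(1+\kappa\epsilon)$ satisfies them and lies within $\ell_1$-distance $\kappa\epsilon$ of $z$.

Thus $K_r^-=K_r$ and $P_j^-=P_j$, and every point of $K_r^+$ or $P_j^+$ is that close to $K_r$ or $P_j$, respectively. Likewise, every point of any $K_j^+$ is that close to its box.

All the functions involved have polynomially bounded coefficients. So there is $\xi\ge\kappa\epsilon$, equal to $\epsilon$ times a polynomial in $|\varphi|$, with the following property. Passing to these nearby points changes $\delta(\hat x,\cdot)$, or the difference of the two sides of (2), by at most $\xi$. Choose an inverse-polynomial $\epsilon$ with
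$$(r+1)\xi\le\eta/4,\qquad4T\kappa\epsilon\le1/3.$$
Then $\epsilon\le1/(JM_1)$. At the top point, (2) holds with slack at least $1-\xi$ for all points of the outer contents. So all inner contents contain 0, and Lemma 3.5 applies.

*The accumulation of errors.* Put $\xi_j=(r+1-j)\xi$. We claim that, for grid points $x$:

- (i′) if $x\in E_j$, then $(x,|x|^2+\xi_j)\in K_j^-$;
- (ii′) if $x\notin E_j$, then $\delta(\hat x,q)\ge\eta-\xi_j$ for all $q\in K_j^+$.

For $j=r$, this follows from the definition of $K_r$, Lemma 3.12, and the choice of $\xi$. Assume that it holds for $j$.

Let $x\in E_{j-1}$ and $s=|x|^2+\xi_{j-1}$. By (ii′) and the convex combination argument of Lemma 3.12, the left side of (1) is at least $\eta-\xi_j+\xi_{j-1}\ge\zeta+\xi$ for all points of $P_j$ and $K_j^+$. So (1) holds for all points of $P_j^+$ and $K_j^+$. This gives (i′).

Let $x\notin E_{j-1}$, and choose $(x,w)\in E_j$. Use the point $(w,\eta,|w|^2)\in P_j^-$ and the point of $K_j^-$ that (i′) provides for $(x,w)$. Every $q\in K_{j-1}^+$ then satisfies $\delta(\hat x,q)+\xi_j\ge\eta-\kappa\epsilon$. This gives (ii′).

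*The output.* Suppose that $\varphi$ is false, so that the sentence is true. Then $K_0^-$ contains the height $\xi_0\le\eta/4$. By (5), every $y\in Y^+$ satisfies $y\le2\kappa\epsilon\le1/3$. Lemma 3.5(b) gives the desired bound.

Suppose that $\varphi$ is true. Then every height in $K_0^+$ is at least $3\eta/4$, so $Y^-=[0,1]$. By Lemma 3.5(a), both $\mathit{yes}$ and $*$ remain after $T$ rounds. By part (b), every remaining strategy gives probability at most $TJ\epsilon$ to actions whose base lies outside $\{\bot,\mathit{yes},\mathit{no}\}$.

If $a$ and $a'$ both have bases in this set, then $u(a,a')\le u(\mathit{yes},a')$, as in the proof of Lemma 3.6. All payoffs have absolute value at most $M_1+C$. So the regret of $\mathit{yes}$ relative to $\mathcal S^T$ is at most $4TJ(M_1+C)\epsilon$.

On the other hand, comparison with $\mathit{yes}$ against $*$ shows that any remaining $\sigma$ has regret at least $2-2\sigma(\mathit{yes})-\sigma(\mathit{no})\ge1-\sigma(\mathit{yes})$. Every $\sigma\in\mathcal S_i^{T+1}$ therefore satisfies
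$$1-\sigma(\mathit{yes})\le\big(1+4TJ(M_1+C)\big)\epsilon\le4T\kappa\epsilon\le1/3.\qquad∎$$
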